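\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Decentralized Quickest Detection with Unknown Post-Change Distributions: The Optimal Delay up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown subset of the sensors in a network changes to unknown distributions over finite alphabets. Sargun and Koksal gave a partly centralized test whose Lorden delay is optimal up to a multiplicative constant. We determine the optimal delay up to an additive constant and attain it with a fully decentralized test. The sensors may change at different times, they receive no feedback, and before the change each may transmit only at a rate that is a prescribed power of the false alarm rate. One test comes within a constant of an explicit benchmark for all affected subsets, distributions and lags. If the post-change distributions have full support, one-bit messages suffice. Conversely, even with unlimited messages, the fraction of scenarios in which any protocol beats the benchmark by $y$ samples is exponentially small in $y$.
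\end{abstract}

\section{Introduction}
Quickest change detection (QCD) is used to monitor production lines, structures and the radio spectrum, often through remote sensors for which transmitting costs much more than sensing. In Lorden's formulation \cite{lorden}, the worst average detection delay (WADD) is minimized subject to an average run length (ARL) of at least $\gamma$. With known distributions and all data in one place, the cumulative sum (CUSUM) test \cite{page} is exactly optimal \cite{moustakides}. We remove both of these assumptions.

For an unknown post-change distribution, generalized and mixture likelihood ratio tests are optimal to first order \cite{lorden,lai}. First order results are also available for uncertainty classes \cite{molloy} and for bounded means \cite{ram}. At the next order, $d$ unknown parameters cost $\frac d2\log\log\gamma$ nats; see \cite{pollak,yakir} and the survey \cite{halme}. Detection of an unknown parameter change from one-bit measurements is studied in \cite{cardone}.

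For networks with an unknown affected subset, the sum of local CUSUM statistics is first order optimal \cite{mei10}, and a mixture rule was proposed in \cite{xie}. Fellouris and Sokolov \cite{sokolov} obtained optimality up to an additive constant with known distributions and centralized data. Among decentralized rules for known distributions, stopping at the first local alarm has bounded loss for the earliest of several Brownian changes \cite{oneshot}. The one-bit rule of \cite{mei05} loses $O(\sqrt{\log\gamma})$, and the rule of \cite{bandwidth} has bounded loss in continuous time. Censoring, in which a sensor transmits only when its statistic is large, is studied in \cite{mei11,liu,zhang}. First order optimality under a fixed transmission rate is treated in \cite{banerjee} and, with feedback, in \cite{ren}.

Sargun and Koksal \cite{sk} considered an unknown subset together with unknown local distributions. Their network information projection test (NIPT) has WADD within a constant factor of the optimum, and it needs the joint empirical distribution at the fusion center. They asked for the optimum constant, for a fully decentralized test, and for the effect of unequal change points. We answer these three questions.

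Our starting point is that evidence is needed twice. A sensor that is rarely allowed to transmit needs local evidence before it can speak, and the fusion center needs joint evidence from the sensors that have spoken. Each requirement is a first passage problem for a random walk. We identify the levels of these problems to within a constant.

The contributions are as follows.
\begin{enumerate}
\item We give a test without feedback whose delay is at most $\Delta(\theta)+O(1)$ in every scenario $\theta$, for an explicit benchmark $\Delta$ (Theorem~\ref{thm:upper}). Its messages have $O(\log\log\gamma)$ bits, or one bit under full support.
\item We prove a matching lower bound for all protocols without feedback (Theorem~\ref{thm:lower}). We know of no earlier bound of this precision under a transmission constraint, even for known distributions.
\item We compute the terms of $\Delta$, including the costs of unknown distributions and unknown lags (Theorem~\ref{thm:expand}).
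\item For the problem of \cite{sk}, the multiplicative constant becomes one, with no concavity or Lipschitz assumption (Corollary~\ref{cor}).
\end{enumerate}

\section{Model and Problem Statement}
Sensor $j\in[J]$ observes $X_{j,1},X_{j,2},\dots$ in an alphabet of $m_j$ letters with probability simplex $\mathcal P_j$. Its pre-change distribution $f_{j,0}$ is known and has full support. Its post-change distribution lies in a known compact set $\cF_j\subset\mathcal P_j\setminus\{f_{j,0}\}$. In \cite{sk}, $\cF_j=\{f:q_j(f)\ge\underline q_j\}$ for a concave Lipschitz function $q_j$. Fix $\lambda,H>0$ such that
\begin{equation}\label{eq:lambda}
\sum_z\sqrt{f(z)f_{j,0}(z)}\le e^{-\lambda}\quad(f\in\cF_j),\qquad \min_z f_{j,0}(z)\ge e^{-H}.
\end{equation}
By Jensen's inequality, the Kullback--Leibler divergence satisfies $2\lambda\le I(f\|f_{j,0})\le H$ on $\cF_j$. We write $b=\log\gamma$.

A \emph{scenario} $\theta$ consists of a nonempty set $S\subset[J]$ and, for $j\in S$, distributions $f_j\in\cF_j$ and lags $\delta_j\in\{0,\dots,D\}$ with $\min_j\delta_j=0$. The bound $D$ is known and may grow with $\gamma$, subject to $D\le D_0b$. The case $D=0$ is that of \cite{sk}. Under $P_{\theta,\nu}$ all samples are independent, $X_{j,k}\sim f_j$ if $j\in S$ and $k>\nu_j:=\nu+\delta_j$, and $X_{j,k}\sim f_{j,0}$ otherwise. Under $P_\infty$ there is no change.

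In a \emph{protocol}, each sensor in each slot either stays silent or sends a message, as a function of its own samples so far and of a random seed $U$ independent of the data. The alarm $T\ge1$ is a stopping time for $U$ and the messages and silences. Let $\cB_t$ be generated by $U$ and all samples up to $t$, and let $M_j(t)$ count the slots up to $t$ in which sensor $j$ transmits. The delay is
\[
\WADD_\theta(T)=\sup_{\nu\ge0}\esssup E_{\theta,\nu}\big[(T-\nu)^+\mid\cB_\nu\big].
\]
Given $\alpha_j\in(0,1]$, a protocol is \emph{admissible} if
\begin{equation}\label{eq:adm}
\gamma\le E_\infty T<\infty,\qquad E_\infty M_j(T)\le\gamma^{-\alpha_j}E_\infty T\quad(j\in[J]).
\end{equation}
The second condition bounds the long-run transmission rate when the system restarts after each false alarm. Finiteness of $E_\infty T$ is no restriction. Indeed, if $\WADD_\theta(T)\le n/2$ for some $\theta$, then Markov's inequality and a change of measure give $P_\infty(T\le\nu+n\mid\cB_\nu)\ge e^{-nJH}/2$ for all $\nu$.

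The size of $\cF_j$ enters through a dimension $d_j\ge0$. Upper bounds assume (U) and lower bounds assume (L), with some $K\ge1$.
\begin{itemize}
\item[(U)] There are a compact set $\cG_j$ with $\cF_j\subset\cG_j\subset\mathcal P_j$ and a prior $\pi_j$ on $\mathcal P_j$ such that, for all $n\ge1$ and $z_1,\dots,z_n$,
\[
\max_{g\in\cG_j}\prod_ig(z_i)\le Kn^{d_j/2}\int\prod_ig(z_i)\,d\pi_j(g).
\]
\item[(L)] There is a probability measure $\mu_j$ on $\cF_j$ that gives mass at most $Kr^{d_j}$ to every sup-norm ball of radius $r>0$.
\end{itemize}
For finite $\cF_j$, both hold with $d_j=0$ and uniform measures. Condition (U) always holds with $d_j=m_j-1$, $\cG_j=\mathcal P_j$ and the Dirichlet$(\frac12,\dots,\frac12)$ prior \cite{kt}. Condition (L) holds with this $d_j$ and normalized volume whenever $\cF_j$ has positive volume. This is so in \cite{sk} as soon as $\max q_j>\underline q_j$.

Throughout, $\gamma$ is sufficiently large. The positive constants $C,c$ may change from line to line. They depend only on $J,\lambda,H,K,D_0$ and the $m_j,d_j,\alpha_j$, and not on $\gamma$, $\theta$ or the protocol. Put
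\[
\alpha=\min_j\alpha_j,\qquad w=\lceil4b/\lambda\rceil,\qquad h=\lfloor\alpha b/(4H)\rfloor,\qquad\kappa=\lambda/2 .
\]

\section{Aligned Censoring Test}
\subsection{Local statistic}
Let $\hat f_j(s,t)$ be the empirical distribution of $X_{j,s+1},\dots,X_{j,t}$. With empty sums equal to zero, define
\begin{gather*}
Z_j^g(s,t)=\sum_{s<k\le t}\log\frac{g(X_{j,k})}{f_{j,0}(X_{j,k})},\qquad G_j(s,t)=\max_{g\in\cG_j}Z_j^g(s,t),\\
L_j(s,t)=G_j(s,t)-\log\big(K(2w)^{d_j/2}\big).
\end{gather*}
Sensor $j$ estimates its change point by $\hat s_j(t)$, the smallest maximizer of
\[
L_j(s,t)-\kappa(t-s)\quad\text{over }(t-w)^+\le s<t.
\]
Its \emph{report} at time $t$ is the pair $(s_j,v_j)=\big(\hat s_j(t),\lfloor L_j(\hat s_j(t),t)\rfloor\big)$.

The window is that of \cite{lai}, and a negative drift $-\kappa$ also appears in \cite{sk}. Here the drift protects against the worst history in Lorden's criterion. If the past pulls $\hat s_j$ back to $k$ slots before the true change point, it must also supply $\kappa k$ extra nats of evidence.

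\subsection{Algorithm}
Let $\Omega=2^JJ\sum_{r\ge0}(r+1)^{J-1}e^{-\kappa r/2}$ and $c_0=\log(2\Omega)$. Sensor $j$ is \emph{awake} at $t$ if $L_j(\hat s_j(t),t)\ge\alpha_jb+c_0$. As in \cite{mei11}, only awake sensors transmit. For $s=(s_j)_{j\in A}$ write $\rho(s)=\max_js_j-\min_js_j$.

\emph{Packet version $T_P$.} In every slot, the awake sensors send their reports. The fusion center stops when some nonempty set $A$ of them satisfies
\begin{equation}\label{eq:F1}
\sum_{j\in A}v_j\ge b+c_0+(|A|-1)\log(D+1)+\frac\kappa2\big(\rho(s)-D\big)^+ .
\end{equation}
Encoded as $(t-s_j,v_j)$, a report has $2\log_2b+O(1)$ bits.

\emph{One-bit version $T_B$.} Suppose that all members of the $\cF_j$ have full support. By shrinking $\cG_j$ and enlarging $H$, we may then assume
\begin{equation}\label{eq:int}
g(z)\ge e^{-H}\quad\text{for all }j,\ g\in\cG_j\text{ and }z.
\end{equation}
Thus $Z_j^g(s,\cdot)$ and $L_j(s,\cdot)$ move by at most $H$ per slot. Fix an integer $q$ with $q\ge3+2\lceil\log_2(2qH+3)\rceil$ and put $\ell=q\lceil\log b\rceil$. Positive multiples of $q$ are \emph{ticks}. For a tick $t$, let $u_1=\ell\lfloor t/\ell\rfloor$ and $u_0=u_1-\ell$. A sensor that is awake at $t$ sends a $q$-bit word in slots $t,\dots,t+q-1$, containing:
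\begin{itemize}
\item piece number $(t-u_1)/q$ of its report at time $u_1$, which is cut into $\lceil\log b\rceil$ pieces of three bits, numbered from zero;
\item for $u\in\{u_0,u_1\}$ with $0<u<t$, the increment $\lfloor L_j(\hat s_j(u),t)\rfloor-\lfloor L_j(\hat s_j(u),t-q)\rfloor$.
\end{itemize}
Unused fields are padded. A sensor is \emph{tracked} at $t$ if $u_0>0$ and it was awake at every tick in $[u_0,t]$. For a tracked sensor the fusion center knows
\[
(s_j,v_j)=\big(\hat s_j(u_0),\lfloor L_j(\hat s_j(u_0),t)\rfloor\big).
\]
For any other awake sensor it sets $v_j=\alpha_jb+c_0$. It stops at $t+q-1$ if a nonempty set of tracked sensors satisfies \eqref{eq:F1}, or if a nonempty set $A$ of awake sensors satisfies
\begin{equation}\label{eq:F2}
\sum_{j\in A}v_j\ge b+c_0+(|A|-1)\log(2w+1).
\end{equation}

\subsection{Complexity}
With $\cG_j=\mathcal P_j$ we have $G_j(s,t)=(t-s)I(\hat f_j(s,t)\|f_{j,0})$, so $T_P$ takes $O(m_j\log\gamma)$ operations per slot at sensor $j$. To check \eqref{eq:F1}, the fusion center chooses the sensors with the smallest and largest $s_j$ in $A$ and adds all those in between with $v_j>\log(D+1)$. This takes $O(J^3)$ operations. In comparison, NIPT works on an alphabet of $\prod_jm_j$ letters.

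\section{Optimal Detection Delay over Sensor Networks}
We first define the benchmark. Given $\theta$ and $\nu$, let $Z_j(n)=Z_j^{f_j}(\nu_j,\nu+n)$ and $I_j=I(f_j\|f_{j,0})$. For nonempty $A\subset S$, let $Z_A$, $I_A$ and $d_A$ denote sums over $A$, and let $\tau_A(\beta)=\inf\{n:Z_A(n)\ge\beta\}$. The levels for speaking and for stopping are
\begin{equation}\label{eq:levels}
a_j=\alpha_jb+\frac{d_j}2\log b,\qquad b_A=b+\frac{d_A}2\log b+(|A|-1)\log(D+1).
\end{equation}
They all lie in $[\alpha b,2b]$. Define
\begin{equation}\label{eq:N}
N=\min_{\emptyset\ne A\subset S}\max\Big\{\tau_A(b_A),\ \max_{j\in A}\tau_{\{j\}}(a_j)\Big\},\qquad\Delta(\theta)=E_{\theta,\nu}N .
\end{equation}
The law of $N$ does not depend on $\nu$. We also write $N=\Phi((\tau_e)_e)$, where $e=(A,\beta)$ runs over the distinct pairs of set and level in \eqref{eq:N}. The function $\Phi$ is nondecreasing and $1$-Lipschitz in the sup norm. Let $N_x$ be $N$ with all levels lowered by $x$.

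\begin{lemma}\label{lem:walk}
Let $\beta>0$, $y\ge0$ and $0\le x\le\alpha b/2$. Under $P=P_{\theta,\nu}$:
\begin{itemize}
\item[(i)] with probability at least $1-Ce^{-y/2}$, $Z_A(\tau_A(\beta)+k)\ge\beta+\lambda k-y$ for all $k\ge0$;
\item[(ii)] $P(N>n)\le e^{b-\lambda n}$ for all integers $n\ge0$;
\item[(iii)] $P(N-N_x>(x+y)/\lambda+1)\le Ce^{-y/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
By time $\tau_A(\beta)$ some sensor in $A$ has changed. By \eqref{eq:lambda}, the increment $W_k$ of $Z_A$ over the next $k$ slots satisfies $Ee^{-W_k/2}\le e^{-\lambda k}$. Hence $P(W_k<\lambda k-y)\le e^{-(y+\lambda k)/2}$, and summing over $k$ gives (i). If $\delta_j=0$, then $N>n$ implies $Z_j(n)<2b$, and the same Chernoff bound gives (ii). For (iii), apply (i) at each lowered level with $k=\lceil(x+y)/\lambda\rceil$.
\end{proof}

Complete proofs of the next four theorems are in Appendix~\ref{app:proofs}.

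\subsection{Average run length and transmission rate}
\begin{theorem}\label{thm:arl}
Under (U), $T_P$ is admissible. If \eqref{eq:int} holds, so is $T_B$.
\end{theorem}
\begin{proof}[Sketch of proof]
Both fusion rules are dominated by a Shiryaev--Roberts statistic that sums over vectors of local change points. Ville's inequality in reversed time bounds the probability that a sensor is awake.
\end{proof}

\subsection{Worst average detection delay}
\begin{theorem}\label{thm:upper}
Under (U), every scenario $\theta$ satisfies
\[
\WADD_\theta(T_P)\le\Delta(\theta)+C.
\]
If \eqref{eq:int} holds, the same bound is true for $T_B$.
\end{theorem}
\begin{proof}[Sketch of proof]
Whatever the past, a report pays for its own misalignment up to an error with exponential tails. So \eqref{eq:F1} holds shortly after $N$. With one-bit messages, either the sensors wake early enough to be tracked, or the last one wakes so late that \eqref{eq:F2} holds. The remaining case is too rare to affect the mean.
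\end{proof}

\subsection{Lower bound}
Fix $S$. Let $\mu$ be the law of $\theta$ under which the $f_j\sim\mu_j$ and the lag vector are independent, and the lag vector is uniform over its allowed values.

\begin{theorem}\label{thm:lower}
Under (L), every admissible protocol satisfies, for every $S$ and $y\ge0$,
\begin{equation}\label{eq:lower}
\mu\{\theta:\WADD_\theta(T)\le\Delta(\theta)-y\}\le Ce^{-cy}.
\end{equation}
Moreover, $\WADD_\theta(T)\ge\Delta(\theta)-C\log b$ for every $\theta$.
\end{theorem}
\begin{proof}[Sketch of proof]
We weight the change point by $P_\infty(T>\nu)$, as in \cite{pt}, and change measure, as in \cite{lai}, but only at the sensors that have spoken. A given transmission or alarm is compatible with a bounded number of change points at sensor $j$, and with distributions of total mass $O(b^{-d_j/2})$. This count produces the levels \eqref{eq:levels}.
\end{proof}

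When (U) and (L) both hold, Theorems~\ref{thm:arl}--\ref{thm:lower} give
\[
\inf_{\text{admissible}}\ \sup_\theta\big(\WADD_\theta(T)-\Delta(\theta)\big)=O(1).
\]
If the $\cF_j$ are finite and $D$ is bounded, each scenario has mass bounded below, so the optimal delay is $\Delta(\theta)+O(1)$ for every $\theta$. If $d_j>0$, an exceptional set is unavoidable, since a protocol designed for one distribution does not pay for learning it. Rissanen's lower bound in universal coding \cite{rissanen} has an exceptional set for the same reason.

\subsection{Explicit form of the delay}
For $e=(A,\beta)$, let $t_e$ solve $\sum_{j\in A}I_j(t_e-\delta_j)^+=\beta$, and put $\Delta^\circ=\Phi((t_e)_e)$.

\begin{theorem}\label{thm:expand}
(i) For every $\theta$, $|\Delta-\Delta^\circ|\le C\sqrt b$.

(ii) If $\Phi$ coincides with one coordinate on the sup-norm ball of radius $\varepsilon b$ around $(t_e)_e$, then $|\Delta-\Delta^\circ|\le C(1+1/\varepsilon)$.

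(iii) Let $D=0$, fix $\theta$, and put $t^*=\min_A\max\{1/I_A,\max_{j\in A}\alpha_j/I_j\}$. Let $\zeta_j$ be independent centered Gaussians with variances $\mathrm{Var}_{f_j}\log(f_j/f_{j,0})$, and let $Y_A=\sum_{j\in A}\zeta_j/I_A$. For each $A$ attaining $t^*$, let $Y_A^*$ be the maximum of the $Y_{\{j\}}$ with $j\in A$ and $\alpha_j/I_j=t^*$, together with $Y_A$ if $1/I_A=t^*$. Then, with the minimum taken over these sets,
\[
\Delta=t^*b+\sqrt{t^*b}\;E\min_AY_A^*+o(\sqrt b).
\]
\end{theorem}

\begin{corollary}\label{cor}
(a) Let $\cF_{j,1}\subset\cF_j$ be nonempty sets unknown to the test, and let $I_*=\min_j\inf_{f\in\cF_{j,1}}I(f\|f_{j,0})$. Over the scenarios with $f_j\in\cF_{j,1}$,
\[
\sup_\theta\WADD_\theta(T_P)\le\frac{\log\gamma}{I_*}+C\log\log\gamma .
\]
Every centralized stopping time with ARL at least $\gamma$ has $\sup_\theta\WADD_\theta\ge(\log\gamma)/I_*-C$.

(b) Fix $S$ and $(f_j)$ with $\alpha_j<I_j/I_S$ for all $j\in S$, and let $D=o(b)$. Then
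\[
I_S\Delta=\log\gamma+\frac{d_S}2\log\log\gamma+(|S|-1)\log(D+1)+\sum_{j\in S}I_j\delta_j+O(1).
\]

(c) If $D=0$ and (L) holds, every centralized stopping time with ARL at least $\gamma$ satisfies \eqref{eq:lower} with $b_S/I_S$ in place of $\Delta$.
\end{corollary}
\begin{proof}
For (c), regard the network as one sensor on the product alphabet that transmits once, at the alarm. This protocol is admissible with exponent $1$, unless all its delays are infinite. Marginalization is Lipschitz, so $\mu$ satisfies (L) with dimension $d_S$. By Wald's identity the benchmark is at least $b_S/I_S$, and Theorem~\ref{thm:lower} applies.

Taking $|S|=1$ and a point mass, which has dimension zero, gives the lower bound in (a). For the upper bound choose $j$ with $\delta_j=0$. Then $\Delta\le E\tau_{\{j\}}(b_{\{j\}})\le(b_{\{j\}}+H)/I_j$.

In (b), $t_{(S,b_S)}$ exceeds every $t_{(\{j\},a_j)}$ by order $b$, and is below every $t_{(A,b_A)}$ with $A\ne S$ by order $b$. So Theorem~\ref{thm:expand}(ii) applies.
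\end{proof}

Part (a) gives the optimum constant sought in \cite{sk}. For simultaneous changes, parts (b) and (c) show that decentralization costs only $O(1)$ samples when the $\alpha_j$ are small.

\section{Example}
We evaluate Theorem~\ref{thm:expand} on the example of \cite{sk}; no simulation is involved. Three sensors observe letters in $\{-4,\dots,4\}$, and the variance rises from $1$ to at least $2$. Thus $d_j=8$. Let $D=0$ and $\alpha_j=\alpha$, and suppose that all sensors are affected, with $I_1>I_2>I_3$. Write $I_{12}=I_1+I_2$ and $I_{123}=I_{12}+I_3$. There are five regimes.
\[
\begin{array}{c|c}
\text{range of }\alpha&\Delta\text{ up to }O(1)\\\hline
(0,\ I_3/I_{123})&(b+12\log b)/I_{123}\\
(I_3/I_{123},\ I_3/I_{12})&(\alpha b+4\log b)/I_3\\
(I_3/I_{12},\ I_2/I_{12})&(b+8\log b)/I_{12}\\
(I_2/I_{12},\ I_2/I_1)&(\alpha b+4\log b)/I_2\\
(I_2/I_1,\ 1]&(b+4\log b)/I_1
\end{array}
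\]
As transmissions become rarer, the network alternately waits for its weakest useful sensor and stops without it.

Ties add a square-root term. Suppose instead that the three sensors change to the same distribution, with divergence $I$ and log-likelihood ratio variance $\sigma^2$, and that $1/3<\alpha<1/2$. The maximum of three independent standard Gaussians has mean $3/(2\sqrt\pi)$, so the optimal delay is
\[
\frac{\alpha b}I+\frac{3\sigma}{2\sqrt\pi\,I^{3/2}}\sqrt{\alpha b}+o(\sqrt b).
\]

\section{Conclusion}
We have determined the optimal Lorden delay up to an additive constant for a network without feedback in which the affected subset, the post-change distributions and the lags are unknown. A censoring test that aligns local change point estimates attains it.

Our constants are not optimized and grow with $J$. It remains open to obtain bounds that are uniform in $J$, to remove the full support assumption from the one-bit test, and to treat continuous alphabets.

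\appendices
\section{Properties of the Local Statistic}
\subsection{Deviations}
\begin{lemma}\label{lem:kl}
Let $\hat f_n$ be the empirical distribution of $n$ independent samples from $f$ on $m$ letters. Then, for $y>0$,
\[
P\big(I(\hat f_n\|f)\ge y\text{ for some }n\ge n_0\big)\le2me^{-n_0y/m}.
\]
\end{lemma}
\begin{proof}
Let $\phi(r,p)=r\log(r/p)-r+p\ge0$. The binary divergence is $\mathrm{kl}(r,p)=\phi(r,p)+\phi(1-r,1-p)$, so
\[
I(\hat f_n\|f)=\sum_z\phi(\hat f_n(z),f(z))\le\sum_z\mathrm{kl}(\hat f_n(z),f(z)).
\]
On the event in question, some term on the right is at least $y/m$. Let $p=f(z)\in(0,1)$ and $r>p$. If $\hat f_n(z)\ge r$, the likelihood ratio of Bernoulli$(r)$ to Bernoulli$(p)$ is at least $e^{n\,\mathrm{kl}(r,p)}$. By Ville's inequality, this happens for some $n\ge n_0$ with probability at most $e^{-n_0\mathrm{kl}(r,p)}$. The lower tail is symmetric. Sum over letters and tails.
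\end{proof}

Fix $\theta$ and $\nu$. Let $\xi\ge1$ be the smallest number with the following properties.
\begin{itemize}
\item[(a)] $Z_A(\tau_A(\beta)+k)\ge\beta+\lambda k-\xi$ for all pairs $(A,\beta)$ in \eqref{eq:N} and all $k\ge0$.
\item[(b)] $nI(\hat f_j(\nu_j,\nu_j+n)\|f_j)\le\xi$ for $j\in S$ and $h\le n\le w$.
\item[(c)] If $j\in S$, $2h\le n\le w$, $0\le k<n$ and $G_j(\nu_j+k,\nu_j+n)+\kappa k\ge G_j(\nu_j,\nu_j+n)$, then $k\le\xi$.
\end{itemize}
Like $N$, the variable $\xi$ depends only on the samples after $\nu$.

\begin{lemma}\label{lem:xi}
$P_{\theta,\nu}(\xi>x)\le Ce^{-cx}$ for all $x\ge0$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:walk}(i) handles (a). Lemma~\ref{lem:kl} handles (b), because $w\le Ch$. For (c) we use
\begin{equation}\label{eq:glr}
Z_j^{f_j}(s,t)\le G_j(s,t)\le Z_j^{f_j}(s,t)+(t-s)I(\hat f_j(s,t)\|f_j).
\end{equation}
By \eqref{eq:glr}, the inequality in (c) implies
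\[
(n-k)I(\hat f_j(\nu_j+k,\nu_j+n)\|f_j)\ge Z_j^{f_j}(\nu_j,\nu_j+k)-\kappa k .
\]
The right side is at least $\lambda k/2$, except with probability $e^{-\lambda k/2}$. If $k\le h$, then $h\le n-k\le w$, and by Lemma~\ref{lem:kl} the left side reaches $\lambda k/2$ for some $n$ with probability at most $Ce^{-ck}$. If $k>h$, there are at most $w\le Ck$ values of $n$, each contributing at most $2m_je^{-\lambda k/(2m_j)}$. Now sum over $k>x$.
\end{proof}

\subsection{Robustness to the past}
\begin{lemma}\label{lem:local}
Let $j\in S$, $4h\le t-\nu_j\le w$ and $s=\hat s_j(u)$. Suppose that $u=t$, or that \eqref{eq:int} holds and $t-2\ell\le u\le t$. Then, whatever the samples up to $\nu_j$,
\begin{equation}\label{eq:local}
\lfloor L_j(s,t)\rfloor-\frac\kappa2|s-\nu_j|\ge Z_j(t-\nu)-\frac{d_j}2\log b-C\xi .
\end{equation}
\end{lemma}
\begin{proof}
Write $Z=Z_j^{f_j}$ and $G=G_j$. It suffices to show $G(s,t)\ge Z(\nu_j,t)+\frac\kappa2|s-\nu_j|-C\xi$. Since $2h\le u-\nu_j\le w$, the point $\nu_j$ competes in the definition of $\hat s_j(u)$. Hence
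\begin{equation}\label{eq:gain}
G(s,u)\ge G(\nu_j,u)+\kappa(\nu_j-s)\ge Z(\nu_j,u)+\kappa(\nu_j-s).
\end{equation}
If $s\ge\nu_j$, then $s-\nu_j\le\xi$ by (c), and $G(s,t)\ge Z(s,t)\ge Z(\nu_j,t)-H\xi$, which is enough.

Now let $k=\nu_j-s>0$. If $u=t$, then \eqref{eq:gain} is enough, so assume \eqref{eq:int}. If $k\ge8H\ell/\kappa$, then bounded increments and \eqref{eq:gain} give
\[
G(s,t)\ge Z(\nu_j,t)+\kappa k-4H\ell\ge Z(\nu_j,t)+\kappa k/2 .
\]
If $k<8H\ell/\kappa$, put $n=u-\nu_j$. Bounding the divergence by the $\chi^2$ distance, and then using Pinsker's inequality and (b),
\[
(u-s)I(\hat f_j(s,u)\|f_j)\le\frac{e^H}n\big(2k+n\|\hat f_j(\nu_j,u)-f_j\|_1\big)^2\le e^H\Big(\frac{8k^2}n+4\xi\Big)\le C\xi .
\]
By \eqref{eq:glr} and \eqref{eq:gain},
\[
G(s,t)\ge Z(s,u)+Z(u,t)\ge G(s,u)-C\xi+Z(u,t)\ge Z(\nu_j,t)+\kappa k-C\xi .\qedhere
\]
\end{proof}

\section{Proofs of Theorems}\label{app:proofs}
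\subsection{Proof of Theorem \ref{thm:arl}}
Let $T$ be either test, with $q=1$ for $T_P$. Theorem~\ref{thm:upper}, whose proof does not use the present one, gives $E_\infty T<\infty$. Put $\Lambda_j(s,t)=\int e^{Z_j^g(s,t)}d\pi_j(g)$. By (U), $e^{L_j(s,t)}\le\Lambda_j(s,t)$ for $0<t-s\le2w$.

For an integer $B\ge0$ and $s\in\{0,1,\dots\}^A$, let
\[
\omega_{A,B}(s)=(B+1)^{1-|A|}e^{-\kappa(\rho(s)-B)^+/2}.
\]
At most $|A|(B+r+1)^{|A|-1}$ vectors have $\min s=k$ and $\rho(s)\le B+r$. Since $B+r+1\le(B+1)(r+1)$, we get $\sum_A\sum_{\min s=k}\omega_{A,B}(s)\le\Omega$. Define
\[
R_t=\sum_{A\ne\emptyset}\ \sum_{s:\min s<t}\big(\omega_{A,D}(s)+\omega_{A,2w}(s)\big)\prod_{j\in A}\Lambda_j(s_j,t).
\]
Under $P_\infty$, each product is a nonnegative martingale in $t$ that equals one up to time $\min s$. Let $T'\le T$ be the first tick at which a fusion rule holds. Optional stopping and Fatou's lemma give
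\[
E_\infty R_{T'}\le2\Omega\sum_{k\ge0}P_\infty(T'>k)=2\Omega E_\infty T'.
\]
Every $v_j$ used at a tick $t$ satisfies $v_j\le L_j(s_j,t)$ for some $s_j\in[t-2w,t)$, and in \eqref{eq:F1} this is the reported $s_j$. So either rule implies $R_{T'}\ge e^{b+c_0}=2\Omega\gamma$. Hence $E_\infty T\ge\gamma$.

For fixed $t$, $\Lambda_j(t-n,t)$ is a mean-one martingale in $n$. By Ville's inequality, sensor $j$ is awake at $t$ with probability at most $e^{-c_0}\gamma^{-\alpha_j}\le\gamma^{-\alpha_j}/4$. This event depends only on samples after $t-w$, so it is independent of $\{T>t-w\}\supset\{T\ge t\}$. Therefore
\[
E_\infty M_j(T)\le\frac{\gamma^{-\alpha_j}}4\,q\sum_{\text{ticks }t}P_\infty(T>t-w)\le\frac{\gamma^{-\alpha_j}}4(E_\infty T+w).
\]
Since $w\le\gamma$, \eqref{eq:adm} follows.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
Fix $\theta$, $\nu$ and the history up to $\nu$. All probabilities are conditional on this history. Let $\cE=\{N\le w/2,\ \xi\le\log^2b\}$. By Lemmas~\ref{lem:walk} and~\ref{lem:xi}, $P(\cE^c)\le Cb^{-2}$ and $E\xi\le C$.

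Work on $\cE$, and let $A$ attain the minimum in \eqref{eq:N}. Put
\[
\tau=\tau_A(b_A),\qquad\tau_j=\tau_{\{j\}}(a_j),\qquad\tau'=\max_{j\in A}\tau_j,
\]
so that $N=\max\{\tau,\tau'\}$. The increments of $Z_j$ are at most $H$, so $\tau_j-\delta_j\ge4h$. Thus Lemma~\ref{lem:local} applies at $t=\nu+n$ whenever $\tau_j\le n\le w$. Together with property (a), it shows that for a large enough constant $C_1$,
\begin{equation}\label{eq:awake}
\text{sensor $j\in A$ is awake at $\nu+n$ whenever }\tau_j+C_1\xi\le n\le w.
\end{equation}
Also $(\rho(s)-D)^+\le\sum_{j\in A}|s_j-\nu_j|$. So, for $N\le n\le w$ and pairs $(s_j,v_j)$ of the form in Lemma~\ref{lem:local}, summing \eqref{eq:local} and using (a) gives
\begin{equation}\label{eq:sum}
\sum_{j\in A}v_j-\frac\kappa2(\rho(s)-D)^+\ge b+(|A|-1)\log(D+1)+\lambda(n-\tau)-C\xi .
\end{equation}

\emph{Packets.} Enlarging $C_1$ if needed, \eqref{eq:awake} and \eqref{eq:sum} give \eqref{eq:F1} at $n=\lceil N+C_1\xi\rceil\le w$. Hence $T_P-\nu\le N+C\xi$ on $\cE$.

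\emph{One bit.} By \eqref{eq:awake}, sensor $j\in A$ is tracked at every tick $\nu+n$ with $\tau_j+2\ell+C_1\xi\le n\le w$. So \eqref{eq:sum} gives
\begin{equation}\label{eq:crude}
T_B-\nu\le\max\{\tau,\tau'+2\ell\}+C\xi\le N+2\ell+C\xi .
\end{equation}
We show that the term $2\ell$ on the right is rarely needed. If $\tau>\tau'+\log^3b$, the first inequality in \eqref{eq:crude} already removes it.

Suppose that $\tau<\tau'-\log^3b$. Take the first tick $\nu+n$ with $n\ge\tau'+C_1\xi$. All sensors in $A$ are awake. A tracked sensor has $v_j\ge Z_j(n)-C\log^2b$ by \eqref{eq:local}. An untracked sensor has $n<\tau_j+2\ell+C_1\xi$, hence $Z_j(n)\le a_j+C\log^2b$, and the same bound on $v_j$ holds. By (a),
\[
\sum_{j\in A}v_j\ge b+\lambda\log^3b-C\log^2b .
\]
Thus \eqref{eq:F2} holds, and $T_B-\nu\le N+C\xi$.

There remains the case $|\tau-\tau'|\le\log^3b$. If $A=\{j\}$ and $\alpha_j<1$, it cannot occur, since $\tau-\tau'\ge(1-\alpha_j)b/H-1$. If $A=\{j\}$ and $\alpha_j=1$, then at the first tick with $n\ge N+C_1\xi$ the sensor is awake and $v_j\ge b+c_0$, whether or not it is tracked. So \eqref{eq:F2} holds again.

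If $|A|\ge2$, choose $j\in A$ with $\tau_j=\tau'$ and $i\in A\setminus\{j\}$. Bounded increments give
\begin{equation}\label{eq:tie}
\tau_j-\delta_i\ge4h,\qquad\big|Z_{A\setminus\{j\}}(\tau_j)-(b_A-a_j)\big|\le C\log^3b .
\end{equation}
We bound the probability of \eqref{eq:tie} for each fixed $(A,j,i)$, without restricting to $\cE$. Condition on all sensors other than $i$. This fixes $\tau_j$, and when the first condition holds, $Z_i(\tau_j)$ is a sum of at least $4h$ i.i.d.\ terms bounded by $H$. Each term has mean at least $2\lambda$ and is nonpositive with probability at least $e^{-H}$. Its variance is therefore at least $4\lambda^2e^{-H}$. By the Berry--Esseen theorem, \eqref{eq:tie} has probability at most $Cb^{-1/2}\log^3b$. After a union bound over $(A,j,i)$, the term $2\ell$ contributes $o(1)$ to the mean.

\emph{The complement of $\cE$.} For both tests we have shown that $E[(T-\nu)^+;\cE]\le\Delta(\theta)+C$, and that $T\le\nu+2w$ on $\cE$. Take $j$ with $\delta_j=0$ and any $\nu'\ge\nu$. Apply the pathwise argument above to the scenario $(\{j\},f_j,0)$ with change point $\nu'$. It uses only the samples of sensor $j$ after $\nu'$, and it shows that $P(T\le\nu'+2w\mid\cB_{\nu'})\ge1/2$. Consequently
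\[
E(T-\nu-2w)^+\le4wP(T>\nu+2w)\le4wP(\cE^c).
\]
Hence $E[(T-\nu)^+;\cE^c]\le6wP(\cE^c)\le C$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\Gamma=E_\infty T=\sum_{\nu\ge0}P_\infty(T>\nu)$. Define a probability measure on scenarios, change points and sample paths by
\[
Q(\cdot)=\frac1\Gamma\int\sum_{\nu\ge0}P_{\theta,\nu}(\,\cdot\,,\ T>\nu)\,d\mu(\theta).
\]
Under $Q$ we have $\theta\sim\mu$, and given $(\theta,\nu,\cB_\nu)$ the later samples follow $P_{\theta,\nu}$. Hence
\begin{equation}\label{eq:Qmeans}
E_Q[N\mid\theta]=\Delta(\theta),\qquad E_Q[T-\nu\mid\theta]\le\WADD_\theta(T).
\end{equation}
Set $Z_j\equiv0$ for $j\notin S$, and fix $1\le x\le\alpha b/2$. Steps 1--4 prove
\begin{equation}\label{eq:goal}
Q(T-\nu<N_x)\le Ce^{-cx}.
\end{equation}

\emph{Step 1: quiet histories.} Call the history at $\nu$ \emph{quiet} if
\[
P_\infty\big(T>\nu+w\text{ and no sensor transmits in }(\nu,\nu+w]\ \big|\ \cB_\nu\big)\ge1/2 .
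\]
The alarm, and each transmission up to the alarm, lies in $(\nu,\nu+w]$ for at most $w$ values of $\nu$. By Markov's inequality and \eqref{eq:adm},
\[
Q(\text{not quiet})\le\frac{2w}\Gamma\Big(1+\sum_jE_\infty M_j(T)\Big)\le2(J+1)w\gamma^{-\alpha}\le Ce^{-x}.
\]
The alarm is determined by the seed and the messages. Therefore, after a quiet history, there is no alarm in $(\nu,\nu+w]$ as long as all sensors stay silent.

Let $A\subset[J]$ and $\nu<t\le\nu+w$. Let $\cE$ be an event determined by $\cB_\nu$ and the samples of $A$ up to $t$, on which $Z_A(t-\nu)\le y$. Let $\mathcal S$ be the event that all sensors outside $A$ are silent in $(\nu,t]$. Since there is no feedback, $\cE$ and $\mathcal S$ are independent given $\cB_\nu$. For a quiet history it follows that
\begin{equation}\label{eq:transfer}
P_{\theta,\nu}(\cE\mid\cB_\nu)\le e^yP_\infty(\cE\mid\cB_\nu)\le2e^yP_\infty(\cE\cap\mathcal S\mid\cB_\nu).
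\end{equation}

\emph{Step 2: counting explanations.} Say that $(f,s)$ is \emph{plausible} for sensor $j$ at $t$ if $0\le s\le t-h$ and
\begin{align}
Z_j^f(s,u)&\ge\lambda(u-s)-x\qquad(s<u\le t),\label{eq:p1}\\
Z_j^f(u,s)&\le x\qquad(0\le u<s),\label{eq:p2}\\
\|\hat f_j(t-h,t)-f\|_\infty&\le\sqrt{x/b}.\label{eq:p3}
\end{align}
If $(f,s)$ and $(f,s')$ are both plausible and $s<s'$, then $\lambda(s'-s)-x\le Z_j^f(s,s')\le x$. So each $f$ has at most $1+2x/\lambda$ plausible values of $s$. By \eqref{eq:p3} and (L), on every sample path,
\begin{equation}\label{eq:pack}
\sum_s\mu_j\{f:(f,s)\text{ is plausible at }t\}\le Cx^{1+d_j/2}b^{-d_j/2}.
\end{equation}

We claim that, with $Q$-probability at least $1-Ce^{-cx}$, the true pair $(f_j,\nu_j)$ is plausible at every $t\in[\nu_j+h,\nu_j+w]$, for every $j\in S$.

Condition \eqref{eq:p1} follows from the Chernoff bound in the proof of Lemma~\ref{lem:walk}. If \eqref{eq:p3} fails, then for some $n\le w$ the count of some letter in the first $n$ post-change samples differs from its mean by more than $\frac h2\sqrt{x/b}$. By Hoeffding's maximal inequality, this has probability at most $2m_je^{-h^2x/(2bw)}\le Ce^{-cx}$.

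For \eqref{eq:p2}, fix $\theta$ and $k\ge1$, and consider those $\nu$ with $\nu_j\ge k$. The event $\{Z_j^{f_j}(\nu_j-k,\nu_j)>x\}$ involves only pre-change samples, so by \eqref{eq:lambda} its $P_{\theta,\nu}$-probability is at most $e^{-x/2-\lambda k}$. It is independent of $\{T>\nu-(k-\delta_j)^+\}$, which contains $\{T>\nu\}$. The probabilities of the events $\{T>\nu-(k-\delta_j)^+\}$ sum over $\nu$ to at most $\Gamma$. So the $Q$-probability is also at most $e^{-x/2-\lambda k}$. Summing over $k$ proves the claim.

From now on we discard histories that are not quiet and paths on which the claim fails.

\emph{Step 3: first transmissions.} Let $T_j$ be the first time after $\nu$ at which sensor $j\in[J]$ transmits. We apply \eqref{eq:transfer} with $A=\{j\}$ and $\cE\subset\{T_j=t\}$. On $\cE\cap\mathcal S$ no sensor transmits in $(\nu,t)$. Thus $T\ge t$, and the transmission at $t$ is counted in $M_j(T)$.

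First take $\cE=\{T_j=t,\ Z_j(t-\nu)\le\alpha b/4\}$, and sum over $\nu$ and $t\in(\nu,\nu+w]$. Each transmission is counted at most $w$ times, so the total $Q$-probability is at most
\[
2e^{\alpha b/4}\,wE_\infty M_j(T)/\Gamma\le2w\gamma^{-3\alpha/4}\le Ce^{-x}.
\]
Discard these events. Now $T_j\le\nu+w$ implies $j\in S$ and $T_j\ge\nu_j+h$, so $(f_j,\nu_j)$ is plausible at every time in $[T_j,\nu+w]$.

Next take $\cE=\{T_j=t,\ Z_j(t-\nu)<a_j-x,\ (f_j,\nu_j)\text{ is plausible at }t\}$. For each transmission, \eqref{eq:pack} bounds the sum over $\nu$ and the integral over $f_j$. The total $Q$-probability is at most
\[
2e^{a_j-x}\,\frac{E_\infty M_j(T)}\Gamma\,Cx^{1+d_j/2}b^{-d_j/2}\le Ce^{-x/2}.
\]
After discarding these events too,
\begin{equation}\label{eq:wake}
T_j\le\nu+w\quad\Longrightarrow\quad j\in S\ \text{ and }\ T_j-\nu\ge\tau_{\{j\}}(a_j-x).
\end{equation}

\emph{Step 4: the alarm.} Fix a nonempty $A\subset S$. We first show that, for any $s=(s_j)_{j\in A}$,
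\begin{equation}\label{eq:lags}
\sum_{\nu\ge0}\mu\{\nu+\delta_j=s_j\text{ for all }j\in A\}\le J(D+1)^{1-|A|}.
\end{equation}
There are at least $(D+1)^{|S|-1}$ allowed lag vectors. Count the solutions $(\nu,\delta)$ with $\delta_i=0$ for a given $i\in S$. If $i\in A$, then $\nu$ is determined and $|S|-|A|$ lags are free. If $i\notin A$, then $\nu$ has at most $D+1$ values and $|S|-|A|-1$ lags are free. In both cases there are at most $(D+1)^{|S|-|A|}$ solutions. Summing over $i$ gives \eqref{eq:lags}.

For $t\in(\nu,\nu+w]$, let $\cE$ be the event that:
\begin{itemize}
\item $Z_A(t-\nu)<b_A-x$;
\item $(f_j,\nu_j)$ is plausible at $t$ for all $j\in A$;
\item the fusion center would stop exactly at $t$ if the sensors outside $A$ were silent in $(\nu,t]$.
\end{itemize}
This event is determined by $\cB_\nu$ and the samples of $A$, and $\cE\cap\mathcal S\subset\{T=t\}$. By \eqref{eq:transfer}, \eqref{eq:lags} and \eqref{eq:pack}, the total $Q$-probability of these events is at most
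\begin{align*}
&\frac{2e^{b_A-x}}\Gamma\,E_\infty\int\sum_\nu\prod_{j\in A}\mathbf 1\{(f_j,\nu+\delta_j)\text{ is plausible at }T\}\,d\mu(\theta)\\
&\qquad\le\frac{2e^{b_A-x}}\gamma\,J(D+1)^{1-|A|}\prod_{j\in A}Cx^{1+d_j/2}b^{-d_j/2}\le Ce^{-x/2}.
\end{align*}
Discard them for every $A$. Also discard $\{N>w\}$, which has probability at most $e^{-3b}$.

On what remains, if $T>\nu+w$ then $T-\nu\ge N\ge N_x$. Otherwise let $A$ be the set of sensors that transmit in $(\nu,T]$. It is nonempty by Step~1. By Step~3, $A\subset S$ and its true pairs are plausible at $T$. So the second and third conditions above hold at $t=T$, and the first must fail. Thus $T-\nu\ge\tau_A(b_A-x)$. With \eqref{eq:wake} this gives $T-\nu\ge N_x$, which proves \eqref{eq:goal}.

\emph{Step 5: conclusion.} Let $Y=N-(T-\nu)$. By \eqref{eq:goal} and Lemma~\ref{lem:walk}(iii), $Q(Y>y)\le Ce^{-cy}$ for $0\le y\le\alpha b/\lambda$. Since $w\le Cb$, monotonicity extends this to $y\le w$ with a smaller $c$. For $y>w$ it follows from $Y\le N$ and Lemma~\ref{lem:walk}(ii). Hence $E_Qe^{cY}\le C$ for some $c>0$. By \eqref{eq:Qmeans} and Jensen's inequality,
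\[
\int\exp\big\{c\big(\Delta(\theta)-\WADD_\theta(T)\big)\big\}\,d\mu(\theta)\le C.
\]
Markov's inequality gives \eqref{eq:lower}.

For a single $\theta$, let each $\mu_j$ be the point mass at $f_j$, which satisfies (L) with dimension zero. Then $\theta$ has mass at least $(D+1)^{-J}$. So $\WADD_\theta(T)$ is at least the zero-dimensional benchmark minus $C\log b$. By Lemma~\ref{lem:walk}(iii) with $x=\frac{d_S}2\log b$, that benchmark is at least $\Delta(\theta)-C\log b$.\qed

\subsection{Proof of Theorem \ref{thm:expand}}
For $e=(A,\beta)$, put $\psi(n)=\sum_{j\in A}I_j(n-\delta_j)^+$. The process $Z_A-\psi$ has independent centered increments with variances at most $C$. The Chernoff bound of Lemma~\ref{lem:walk} gives $E\tau_e\le Cb$. Also $\beta\le Z_A(\tau_e)\le\beta+JH$. Optional stopping yields
\begin{equation}\label{eq:wald}
|E\psi(\tau_e)-\beta|\le JH,\qquad E(\psi(\tau_e)-\beta)^2\le Cb .
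\end{equation}
Both $\tau_e$ and $t_e$ exceed $\min_{j\in A}\delta_j$, and beyond that point $\psi$ has slope at least $2\lambda$. So $R=\max_e|\tau_e-t_e|$ satisfies $ER^2\le Cb$. Since $|N-\Delta^\circ|\le R$, part (i) follows.

For (ii), let $e=(A,\beta)$ be the coordinate in question. Then $N=\tau_e$ on $\{R\le\varepsilon b\}$, and $|N-\tau_e|\le2R$ always. Thus $E|N-\tau_e|\le2ER^2/(\varepsilon b)\le C/\varepsilon$. It remains to show $|E\tau_e-t_e|\le C$.

We have $t_e\ge\delta_j+\alpha b/H$ for all $j\in A$. This is clear if $|A|=1$. If $|A|\ge2$, it holds because $t_e\ge t_{(\{j\},a_j)}$, as otherwise $\Phi$ would locally not depend on coordinate $e$. Consequently
\[
0\le\psi(\tau_e)-\beta-I_A(\tau_e-t_e)=\sum_{j\in A}I_j(\delta_j-\tau_e)^+\le JHR\,\mathbf 1\{R\ge\alpha b/H\}.
\]
The right side has mean at most $C$, and \eqref{eq:wald} completes (ii).

For (iii), call $e$ \emph{active} if $t_e/b\to t^*$. Since $R/b\to0$ in probability, with probability tending to one $N$ is the minimum, over the sets attaining $t^*$, of the largest active passage time in that set's term of \eqref{eq:N}. For an active $e=(A,\beta)$,
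\[
I_A(\tau_e-t^*b)=-\big(Z_A(\tau_e)-I_A\tau_e\big)+O(\log b).
\]
By Kolmogorov's maximal inequality, replacing $\tau_e$ by $\lfloor t^*b\rfloor$ on the right changes it by $o_P(\sqrt b)$. By the central limit theorem, the variables $(\tau_e-t^*b)/\sqrt{t^*b}$ for active $e$ converge jointly to the corresponding $-Y_A$. These have the same joint law as the $Y_A$. Hence $(N-t^*b)/\sqrt{t^*b}$ converges in law to $\min_AY_A^*$. It is bounded in $L^2$, so its mean converges as well.\qed

\begin{thebibliography}{99}
\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, 1954.
\bibitem{moustakides} G. V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol. 14, 1986.
\bibitem{lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
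\bibitem{molloy} T. L. Molloy and J. J. Ford, ``Misspecified and asymptotically minimax robust quickest change detection,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{ram} A. Ram and A. Ramdas, ``Asymptotically optimal sequential change detection for bounded means,'' arXiv:2602.05272, 2026.
\bibitem{pollak} M. Pollak, ``Optimality and almost optimality of mixture stopping rules,'' \emph{Ann. Statist.}, vol. 6, 1978.
\bibitem{yakir} D. Siegmund and B. Yakir, ``Minimax optimality of the Shiryayev--Roberts change-point detection rule,'' \emph{J. Statist. Plann. Inference}, vol. 138, 2008.
\bibitem{halme} T. Halme and V. Koivunen, ``Multi-stream quickest change detection: Foundations and recent advances,'' arXiv:2604.18008, 2026.
\bibitem{cardone} L. Xie and M. Cardone, ``Quickest change detection in parametric models with 1-bit measurements,'' arXiv:2608.18391, 2026.
\bibitem{mei10} Y. Mei, ``Efficient scalable schemes for monitoring a large number of data streams,'' \emph{Biometrika}, vol. 97, 2010.
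\bibitem{xie} Y. Xie and D. Siegmund, ``Sequential multi-sensor change-point detection,'' \emph{Ann. Statist.}, vol. 41, 2013.
\bibitem{sokolov} G. Fellouris and G. Sokolov, ``Second-order asymptotic optimality in multisensor sequential change detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{oneshot} O. Hadjiliadis, H. Zhang, and H. V. Poor, ``One shot schemes for decentralized quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{mei05} Y. Mei, ``Information bounds and quickest change detection in decentralized decision systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{bandwidth} G. Fellouris and G. V. Moustakides, ``Bandwidth and energy efficient decentralized sequential change detection,'' arXiv:1210.2029, 2012.
\bibitem{mei11} Y. Mei, ``Quickest detection in censoring sensor networks,'' in \emph{Proc. IEEE ISIT}, 2011.
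\bibitem{liu} K. Liu, R. Zhang, and Y. Mei, ``Scalable SUM-shrinkage schemes for distributed monitoring large-scale data streams,'' arXiv:1603.08652, 2016.
\bibitem{zhang} R. Zhang and Y. Mei, ``Asymptotic statistical properties of communication-efficient quickest detection schemes in sensor networks,'' \emph{Sequential Anal.}, vol. 37, 2018.
\bibitem{banerjee} T. Banerjee and V. V. Veeravalli, ``Data-efficient quickest outlying sequence detection in sensor networks,'' arXiv:1411.0183, 2014.
\bibitem{ren} X. Ren, K. H. Johansson, D. Shi, and L. Shi, ``Quickest change detection in adaptive censoring sensor networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.
\bibitem{sk} D. Sargun and C. E. Koksal, ``Quickest detection over sensor networks with unknown post-change distribution,'' arXiv:2012.13027, 2020.
\bibitem{kt} R. E. Krichevsky and V. K. Trofimov, ``The performance of universal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
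\bibitem{pt} M. Pollak and A. G. Tartakovsky, ``Optimality properties of the Shiryaev--Roberts procedure,'' \emph{Statist. Sinica}, vol. 19, 2009.
\bibitem{rissanen} J. Rissanen, ``Universal coding, information, prediction, and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, 1984.
\end{thebibliography}

\end{document}
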